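# Mimicking diffusion processes with differential equations, without regularity assumptions on the score

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability-flow ODE (PF-ODE) of a diffusion is meant to reproduce its marginal laws by deterministic transport. Cont proved that it does so for drifts of bounded variation (BV), under Sobolev, divergence and growth conditions on the score. We remove all three conditions. For bounded marginal densities, the PF-ODE has a unique flow which is regular relative to the marginals. This flow reproduces the marginals, is stable, and is invertible between any two times, including time zero. For BV drifts of linear growth, no condition on the divergence or on the density is needed: the reverse flow samples every initial law exactly, and it is invertible whenever that law is absolutely continuous. An example shows that BV cannot be replaced by $W^{s,1}$ for any $s<1$.

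**Keywords:** probability-flow ODE; Fokker–Planck equations; DiPerna–Lions theory; generative models.

## 1 Probability flows with an irregular score

### 1.1 Diffusion models and the probability-flow ODE

A score-based generative model [21] perturbs a data distribution $\mu_0$ on $\mathbb R^d$ by a diffusion

$$dX_t=f(t,X_t)\,dt+\sigma(t)\,dW_t,\qquad X_0\sim\mu_0. \tag{1}$$

The densities $p_t$ of the marginals $\mu_t$ satisfy

$$\partial_tp+\operatorname{div}(fp)=\tfrac12\sigma^2\Delta p. \tag{2}$$

Formally, (2) is the continuity equation of the PF-ODE

$$\dot Z_t=v(t,Z_t),\qquad v=f-\tfrac12\sigma^2\nabla\log p. \tag{3}$$

Deterministic samplers integrate (3) backwards from $\mu_T$.

Cont [10, Theorem 4.5] proved that, for a class of BV drifts, (3) has a unique regular Lagrangian flow and that this flow carries $\mu_0$ to $\mu_t$. The theorem requires bounded, positive densities with finite second moments, together with

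$$\nabla\log p\in L^1_tW^{1,1}_{\rm loc},\qquad [\Delta\log p]^+\in L^1_tL^\infty_x,\qquad \frac{\nabla\log p}{1+|x|}\in L^1_tL^\infty_x. \tag{S}$$

Time reversal is obtained under the further condition $[\operatorname{div}v]^+\in L^1_tL^\infty_x$ [10, Corollary 4.12].

These conditions bear on the unknown solution of (2). They are verified in [10] only for linear drifts and for smooth gradient drifts, and they fail for Brownian motion started uniformly on an interval.

### 1.2 Contributions

We measure the compression of a flow against $\mu_t$ in place of Lebesgue measure. Some such change is necessary, since in the example just mentioned no trajectory starts outside the support of $\mu_0$ [10, Section 6]. We obtain three results.

* **No score assumption (Theorem 4.3).** Under the hypotheses of [10] on the coefficients, every bounded density flow is generated by a unique, stable, invertible flow of (3). We drop (S), positivity, the moment conditions and the extra condition for time reversal. The hypothesis on $\operatorname{div}f$ may be replaced by a growth condition on $f$.
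* **Arbitrary data (Theorem 6.1).** For a BV drift of linear growth, with any divergence, the reverse flow carries $\mu_T$ to $\mu_0$ for every probability measure $\mu_0$. The forward flow from time zero exists and is unique for every initial density.
* **Sharpness (Proposition 7.1).** Marginal matching can fail when the local BV norm of $f_t$ is only $O(1/t)$, even with a smooth stationary density.

### 1.3 Relation with previous research

For linear drifts the velocity is smooth at positive times. Lipschitz estimates for the score or the flow, under conditions on the data, are given in [9, 17, 18]. The closest work is [10]. Its sequels [11, 12] retain regularity assumptions on the score, or use early stopping with regular drifts.

The DiPerna–Lions theory [15] has been extended to:

* BV fields with absolutely continuous divergence, by Ambrosio [2];
* nearly incompressible BV fields, by Bianchini and Bonicatto [6];
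* fields whose gradient is a singular integral of an $L^1$ function, by Bouchut and Crippa [8];
* singular integrals of BV functions with integrable divergence, by Nguyen [19];
* certain fields of bounded deformation, by Ambrosio, Bianchini, Renzi and Vitillaro [4].

These results do not cover (3). The field $v$ need not be locally integrable up to time zero. Its derivative involves a space-time singular integral of a measure, divided by a density which may vanish, and there is no a priori bound on its divergence.

Our proof borrows several ideas. The logarithmic functional is due to Crippa and De Lellis [13]. The treatment of $L^1$ terms follows Jabin [16] and [8], and smooth maximal functions are used as in [8]. Penalising separation along the direction given by Alberti's theorem [1] is Nguyen's Lagrangian version [19] of the anisotropic argument of [2]. We weight this penalty by an averaged density, which cancels the divergence. The weight imitates the conservation of mass between two trajectories in dimension one, and a related use of mass conservation appears in [6]. To handle vacuum we work with $\sqrt p$, whose flux has enough structure because of the parabolic equation.

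### 1.4 Outline

Section 2 lists the assumptions and Section 3 studies $\sqrt p$. Section 4 states the main theorem and deduces it from a two-point estimate, which is proved in Section 5. Section 6 treats arbitrary initial laws, Section 7 gives the counterexample, and Section 8 draws consequences for sampling.

## 2 Definitions and assumptions

We keep the labels of [10] and add one alternative, (D2′).

**Assumption 1 (Diffusion coefficient).**

* (E1) $\sigma$ is measurable, bounded, and bounded away from zero.

**Assumption 2 (Drift).**

* (D0) $f\in L^2_{\rm loc}([0,T]\times\mathbb R^d)$.
* (D1) $f\in L^1(0,T;BV_{\rm loc})$.
* (D2) $\operatorname{div}f\in L^1(0,T;L^1_{\rm loc})$ and $[\operatorname{div}f]^-\in L^1(0,T;L^\infty)$.
* (D2′) $f/(1+|x|)\in L^2(0,T;L^2+L^\infty)$.
* (D3) $f/(1+|x|)\in L^1(0,T;L^1+L^\infty)$.

We use (D2), (D2′) and (D3) only to prevent escape to infinity.

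**Definition 2.1.** A *density flow* is a narrowly continuous family $(\mu_t)_{t\in[0,T]}$ of probability measures such that $\mu_t=p_t\,dx$ for $t>0$, where $p$ is locally bounded on $(0,T]\times\mathbb R^d$ and solves (2) in distributions. It is *bounded* if $p\in L^\infty((0,T)\times\mathbb R^d)$.

Under (E1), the time change $t\mapsto\frac12\int_0^t\sigma^2$ is bi-Lipschitz. It replaces $f$ by $2f/\sigma^2$ and preserves all our hypotheses and conclusions. **From now on we therefore take $\sigma^2=2$.**

We write $(Dw)_{ij}=\partial_jw_i$. We denote by $M$ the Hardy–Littlewood maximal operator in space and by $G_t$ the heat kernel.

## 3 Eulerian viewpoint: the square root of the density

Assume (D0) and consider a density flow. If $\zeta$ is smooth with compact support in $(0,T]\times\mathbb R^d$, then $(\partial_t-\Delta)(\zeta p)\in L^2_tH^{-1}_x$. The $L^2$ theory of the heat equation gives $\zeta p\in L^2_tH^1_x\cap H^1_tH^{-1}_x$.

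We may thus fix a Borel version of $v=f-\nabla p/p$ on $\{p>0\}$ and set $v=0$ elsewhere. Since $\nabla p=0$ a.e. on $\{p=0\}$,

$$j:=pf-\nabla p=pv,\qquad \partial_tp+\operatorname{div}j=0.$$

The same regularity gives the chain rule, for $\beta\in C^2([0,\infty))$:

$$\partial_t\beta(p)+\operatorname{div}(\beta'(p)j)=\beta''(p)\,j\cdot\nabla p. \tag{4}$$

Products containing $j$ or $\nabla p$ are taken to be zero on $\{p=0\}$.

**Proposition 3.1.** *Assume (D0) and (D1), and consider a density flow. Fix $R,K\ge1$ and put $Q=(0,T)\times B_R$. There are functions*

$$q\in L^\infty\cap L^2_tH^1_x,\qquad w\in L^2,\qquad g\in L^1,\qquad F\in L^1_tBV_x$$

*on $(0,T)\times\mathbb R^d$, supported in $B_{R+1}$ in space, such that $0\le q\le C_K$ and*

$$\partial_tq+\operatorname{div}w=g,\qquad w=F-\nabla q, \tag{5}$$

$$q=\sqrt p\quad\text{and}\quad 2w=qv\qquad\text{a.e. on }Q\cap\{0<p\le K\}. \tag{6}$$

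*Proof. Step 1: an estimate near vacuum.* Take $\beta(s)=u/(1+u)$ with $u=\sqrt{s+1/n}$. Then

$$-\beta''(s)=\frac{1+3u}{4u^3(1+u)^3},$$

and $\beta$, $s\beta'$ and $s^2|\beta''|$ all take values in $[0,1]$. Test (4) against $0\le\chi\in C_c^\infty(\mathbb R^d)$ and use Young's inequality. For a.e. $0<t_1<t_2<T$ this gives

$$\frac12\int_{t_1}^{t_2}\!\!\int\chi|\beta''(p)||\nabla p|^2\le\int\chi+\int_0^T\!\!\int\Big(|f||\nabla\chi|+|\Delta\chi|+\tfrac12\chi|f|^2\Big).$$

Let $t_1\downarrow0$, $t_2\uparrow T$ and $n\to\infty$. By Fatou's lemma,

$$\alpha:=\mathbf 1_{\{0<p\le2K\}}\,p^{-3/4}|\nabla p|\in L^2_{\rm loc}([0,T]\times\mathbb R^d). \tag{7}$$

Only (D0) has been used so far.

*Step 2: renormalisation.* Now let $\beta\ge0$ be smooth on $(0,\infty)$, equal to $\sqrt s$ on $[0,K]$, and constant on $[2K,\infty)$. Uniformly in $n$,

$$|\beta'(p+\tfrac1n)j|\le C(|f|+\alpha),\qquad |\beta''(p+\tfrac1n)\,j\cdot\nabla p|\le C(|f|\alpha+\alpha^2).$$

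By dominated convergence, (4) holds for this $\beta$. The same approximation shows that the bounded functions $\beta(p)$ and $p\beta'(p)$ have weak spatial gradients bounded by $C\alpha$.

Choose $\chi\in C_c^\infty(B_{R+1};[0,1])$ equal to $1$ on $B_R$, and set

$$q=\chi\beta(p),\qquad w=\chi\beta'(p)j,$$

$$g=\chi\beta''(p)\,j\cdot\nabla p+\beta'(p)\,j\cdot\nabla\chi,\qquad F=\chi p\beta'(p)f+\beta(p)\nabla\chi.$$

Then (5) and (6) hold, and $q,w,g$ have the stated integrability. For $u\in H^1\cap L^\infty$ with compact support in $B_{R+1}$, mollifying $u$ gives

$$|D(uf_t)|(\mathbb R^d)\le\|u\|_\infty|Df_t|(B_{R+1})+\|\nabla u\|_2\|f_t\|_{L^2(B_{R+1})}.$$

Taking $u=\chi p_t\beta'(p_t)$ and integrating in time shows that $F\in L^1_tBV_x$. ∎

**Lemma 3.2 (No escape to infinity).** *Assume (D0), (D3), and either (D2) or (D2′). Every bounded density flow satisfies*

$$\int_0^T\!\!\int\frac{|v|}{1+|x|}\,d\mu_t\,dt<\infty. \tag{8}$$

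The proof is a weighted entropy estimate, given in Appendix A.

## 4 Lagrangian viewpoint: the probability-flow ODE

**Definition 4.1.** A process $(Y_t)_{t\in[0,T]}$ is *admissible* if its paths are a.s. absolutely continuous solutions of (3) and, for some constant $L$, $\operatorname{Law}(Y_t)\le L\mu_t$ for all $t$.

A *$\mu$-regular flow from time $s$* is a Borel map $x\mapsto(Z_{s,t}(x))_{t\in[0,T]}$ which is an admissible process on $(\mathbb R^d,\mu_s)$ and satisfies $Z_{s,s}(x)=x$ for $\mu_s$-a.e. $x$.

By Fubini's theorem, the bound on the marginals implies that a.s. $(t,Y_t)$ avoids any given $\mu_t\,dt$-null set for a.e. $t$. In particular, the definition does not depend on the version of $v$.

**Theorem 4.2 (Superposition principle [3]).** *Let $(\nu_t)$ be a narrowly continuous probability solution of $\partial_t\nu+\operatorname{div}(v\nu)=0$ with $\int_0^T\!\int|v|(1+|x|)^{-1}d\nu_t\,dt<\infty$. Then some probability measure on absolutely continuous integral curves of $v$ has marginals $\nu_t$.*

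Our main result is the following.

**Theorem 4.3 (Well-posedness, transport and time reversal).** *Assume (E1), (D0), (D1), (D3), and either (D2) or (D2′). Let $(\mu_t)$ be a bounded density flow and let $s\in[0,T]$.*

1. *(Transport.) There is a $\mu$-regular flow from time $s$, and $(Z_{s,t})_\#\mu_s=\mu_t$ for every $t\in[0,T]$.*
2. *(Uniqueness.) Every admissible process satisfies $Y_t=Z_{s,t}(Y_s)$ for all $t$, a.s. In particular, the flow is unique up to $\mu_s$-null sets.*
3. *(Invertibility.) For all $t,t'\in[0,T]$, $Z_{t,t'}\circ Z_{s,t}=Z_{s,t'}$ holds $\mu_s$-a.e. Thus $Z_{t,s}$ inverts $Z_{s,t}$.*
4. *(Continuity equation.) Let $\nu$ be a signed measure with $|\nu|\le L\mu_s$. Then $\nu_t=(Z_{s,t})_\#\nu$ is the only narrowly continuous solution of $\partial_t\nu_t+\operatorname{div}(v\nu_t)=0$ with $\nu_s=\nu$ and $|\nu_t|\le C\mu_t$ for some constant $C$.*
5. *(Stability.) Let $Y^n$ have absolutely continuous paths, with $\operatorname{Law}(Y^n_t)\le L\mu_t$ for all $n,t$. If $\Delta_n:=\int_0^T|\dot Y^n_t-v(t,Y^n_t)|\,dt\to0$ in probability, then $\sup_t|Y^n_t-Z_{s,t}(Y^n_s)|\to0$ in probability.*

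**Remark 4.4.** The hypotheses of [10, Theorem 4.5] imply ours. The flow constructed there is $\mu$-regular, so it equals $Z_{0,\cdot}$ almost everywhere.

Moreover, [10, Theorem 3.1] supplies a bounded density flow for every bounded initial density when (E1), (D0) and (D2) hold and $|f|\le C_f(t)(1+|x|)$ with $C_f\in L^1$. Adding (D1) then gives Theorem 4.3 under hypotheses on the coefficients and the initial density alone.

The proof rests on a modified logarithmic distance which varies slowly along pairs of trajectories.

**Proposition 4.5 (Two-point estimate).** *In the setting of Proposition 3.1, let $\varepsilon>0$. There are a set $\mathcal G$ of full measure in $Q\cap\{0<p\le K\}$ and, for $0<\delta<\frac12$, functions $\Phi_\delta(t,x,y)$ and $H_\delta(t,x)\ge0$ with the following properties.*

*(a) $|\Phi_\delta(t,x,y)-\log(\delta+|x-y|)|\le C_\varepsilon$ on $[0,T]\times B_R^2$, with $C_\varepsilon$ independent of $\delta$.*

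*(b) $\limsup_{\delta\to0}\|H_\delta\|_{L^1(Q)}/|\log\delta|\le\varepsilon$.*

*(c) Let $x_t,y_t$ be absolutely continuous curves in $B_R$, defined on a closed subinterval of $[0,T]$, with $(t,x_t),(t,y_t)\in\mathcal G$ for a.e. $t$. Then $\Phi_\delta(t,x_t,y_t)$ is absolutely continuous, and*

$$\Big|\frac d{dt}\Phi_\delta(t,x_t,y_t)\Big|\le\sum_{z=x,y}\Big(\frac{H_\delta}{p}(t,z_t)+C_{\varepsilon,\delta}|\dot z_t-v(t,z_t)|\Big).$$

We prove this in Section 5.

**Lemma 4.6 (Trajectories do not meet).** *Assume (D0) and (D1), and consider a density flow. Let $Y,Y'$ be admissible processes on one probability space, and let $t_0\in[0,T)$. Almost surely on the event that $p(t,Y_t)$ and $p(t,Y'_t)$ are essentially bounded on $(t_0,T)$, the two paths agree either at every time of $[t_0,T]$ or at none.*

*Proof.* Fix integers $R,K$. Let $\Omega_0$ be the event that, on $[t_0,T]$, both paths stay in $B_R$, $p\le K$ a.e. along both, and the paths agree at some time but not at all times.

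On $\Omega_0$, (a) shows that the oscillation of $\Phi_\delta(t,Y_t,Y'_t)$, divided by $|\log\delta|$, tends to $1$. By (c) and the bound on the marginals, the expectation of this oscillation over $\Omega_0$ is at most $2L\|H_\delta\|_{L^1(Q)}$. Fatou's lemma and (b) give $\mathbb P(\Omega_0)\le2L\varepsilon$. Let $\varepsilon\to0$ and take the union over $R$ and $K$. ∎

*Proof of Theorem 4.3.* Since $p$ is bounded, Lemma 4.6 with $t_0=0$ gives:

$$\text{two admissible processes which agree a.s. at time }s\text{ agree a.s. on }[0,T]. \tag{9}$$

Parts 1–4 use only (8) and (9), through the disintegration argument of [2, 3].

*Part 1.* Theorem 4.2 gives a law $\pi$ on integral curves with marginals $\mu_t$. Write $\pi=\int\pi_x\,\mu_s(dx)$ by conditioning on the position at time $s$. Under $\int\pi_x\otimes\pi_x\,\mu_s(dx)$, the two coordinate processes are admissible and agree at time $s$. By (9), $\pi_x$ is a Dirac mass for $\mu_s$-a.e. $x$. Define $Z_{s,\cdot}(x)$ to be its atom.

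*Part 2.* The process $Z_{s,\cdot}(Y_s)$ is admissible, because $\operatorname{Law}(Y_s)\le L\mu_s$. Apply (9).

*Part 3.* Apply part 2 at time $t$ to the process $Z_{s,\cdot}$.

*Part 4.* The push-forward is a solution, by the chain rule along trajectories and (8). Conversely, let $(\nu_t)$ be a solution with $|\nu_t|\le C\mu_t$. Then $\nu_t+2C\mu_t$ is a positive solution. Its mass is constant, as one sees from (8) by testing against cut-offs $\chi(x/n)$. After normalisation, Theorem 4.2 represents it by an admissible process. By part 2 it is transported by $Z_{s,t}$, and hence so is $\nu_t$.

*Part 5.* Put $\tilde Y^n=Z_{s,\cdot}(Y^n_s)$. We have

$$\sup_t\log(1+|Y^n_t|)\le\log(1+|Y^n_s|)+\int_0^T\frac{|v(t,Y^n_t)|}{1+|Y^n_t|}\,dt+\Delta_n,$$

and likewise for $\tilde Y^n$. By (8), the probability that either path leaves $B_R$ is at most some $a_R$, independent of $n$, with $a_R\to0$.

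Apply Proposition 4.5 with $K\ge\|p\|_\infty$. For $c>0$ and small $\delta$, Markov's inequality gives

$$\limsup_n\mathbb P\Big(\sup_t|Y^n_t-\tilde Y^n_t|>c\Big)\le a_R+\frac{2L\|H_\delta\|_{L^1(Q)}}{\log(c/\delta)-2C_\varepsilon-1}.$$

Let $\delta\to0$, then $\varepsilon\to0$, then $R\to\infty$. ∎

## 5 Regularity of the weighted velocity

Throughout this section, $q,w,g,F$ are given by Proposition 3.1.

### 5.1 A directional maximal estimate

By (5), $q$ has a weakly continuous representative on $[0,T]$. Its initial value $q_0$ is bounded with compact support, and

$$q_t=G_t*q_0+\int_0^tG_{t-s}*(g_s-\operatorname{div}F_s)\,ds. \tag{10}$$

Split $DF_t=D^aF_t+D^sF_t$ into absolutely continuous and singular parts. Alberti's theorem [1] states that the polar density of the singular derivative of a BV map has rank one almost everywhere with respect to that singular measure. Applying it for a.e. $t$, we write

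$$D^sF_t\,dt=(\xi\otimes\eta_0)\,\lambda,\qquad \lambda=|D^sF_t|\,dt,$$

where $\xi,\eta_0$ are Borel unit vector fields and $\lambda$ is a finite measure.

Let $\varphi_r=r^{-d}\varphi(\cdot/r)$. Fix an even probability density $\omega\in C_c^\infty(B_1)$ and write $u^r=\omega_r*u$ for mollification in space. For a bounded Lipschitz field $P(t,x)$ of symmetric matrices, define

$$\mathcal M^P_\delta(t,x)=\sup\big\{|(\varphi_r*Dw_t)(x)\,P(t,x)|:\ r\ge\delta,\ \varphi\in C_c^\infty(B_1),\ \|\varphi\|_{C^2}\le1\big\}.$$

Define also

$$E_\delta(t,x)=\frac{|w-w^\delta|(t,x)}\delta+\sup_{r\ge\delta}r^{-d}\int_{B_r(x)}|g_t|.$$

**Lemma 5.1.** *As $\delta\to0$, we have $\|E_\delta\|_{L^1(Q)}=o(|\log\delta|)$ and*

$$\limsup_{\delta\to0}\frac{\|\mathcal M^P_\delta\|_{L^1(Q)}}{|\log\delta|}\le C_d\int|P\eta_0|\,d\lambda.$$

*Proof. Step 1: kernels.* Put $\Gamma_t=\nabla^2(\varphi_r*G_t)$. We have $\partial_i\partial_j(G_t*\operatorname{div}F_s)=\sum_k\partial_i\partial_kG_t*\partial_jF_{s,k}$. Hence (5) and (10) give

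$$\varphi_r*Dw_t=\varphi_r*DF_t+\int_0^t\Gamma_{t-s}*DF_s\,ds-\int_0^t\Gamma_{t-s}*g_s\,ds-\Gamma_t*q_0. \tag{11}$$

The matrix $\Gamma$ multiplies $DF$ on the left, so it preserves the right factor $\eta_0$.

Placing the derivatives on $\varphi_r$ gives $|\Gamma_t|\le Cr^{-d-2}$. Placing them on $G_t$ gives $|\Gamma_t|\le Ct^{-(d+2)/2}$, and also $|\Gamma_t(x)|\le C|x|^{-d-2}$ when $|x|\ge2r$. Therefore, uniformly in $\varphi$ and $r\ge\delta$,

$$|\varphi_r(x)|\le C_d\,\kappa(x),\qquad |\Gamma_t(x)|\le C_d\,\kappa'(t,x),$$

where $\kappa(x)=(\delta+|x|)^{-d}$ and $\kappa'(t,x)=(\delta+\sqrt t+|x|)^{-d-2}$. On $Q$, only arguments $|x|\le3R$ occur. Direct integration gives

$$\int_{B_{3R}}\kappa+\int_0^T\!\!\int\kappa'\le C_d|\log\delta|+O(1),\qquad \int_{B_{3R}}|x|\kappa+\int_0^T\!\!\int(t+|x|)\kappa'=O(1). \tag{12}$$

*Step 2: integrable data.* Consider the contributions of $D^aF$, $g$ and $q_0$ to the supremum of (11). By (12), each has $L^1(Q)$ norm at most $C|\log\delta|$ times the $L^1$ norm of the datum. For a datum in $C_c^\infty$, the contribution is bounded uniformly in $\delta$, since the derivatives can be placed on the datum. By density of $C_c^\infty$ in $L^1$, these contributions are $o(|\log\delta|)$.

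The same argument applies to the second term of $E_\delta$, which is at most $C\kappa*|g_t|$.

*Step 3: the singular part.* The contribution of $D^sF$ to $\mathcal M^P_\delta(t,x)$ is at most $C_d$ times

$$\int\kappa(x-y)|P(t,x)\eta_0(t,y)|\,|D^sF_t|(dy)+\int_{s<t}\kappa'(t-s,x-y)|P(t,x)\eta_0(s,y)|\,\lambda(ds,dy).$$

Use the bound

$$|P(t,x)\eta_0(s,y)|\le|P\eta_0|(s,y)+\operatorname{Lip}(P)(|t-s|+|x-y|)$$

and integrate over $Q$. By (12), the result is at most $C_d|\log\delta|\int|P\eta_0|\,d\lambda+O(1)$.

*Step 4: the mollification error.* Since $F\in L^1_tBV_x$, we have $\|F-F^\delta\|_{L^1}=O(\delta)$. Since $\omega$ is even,

$$\|\nabla G_t-\omega_\delta*\nabla G_t\|_{L^1}\le C\min(t^{-1/2},\delta^2t^{-3/2}).$$

The integral of this bound over $t>0$ is $O(\delta)$. The data $q_0$ and $g-\operatorname{div}F$ in (10) have finite mass, so $\|\nabla q-\nabla q^\delta\|_{L^1}=O(\delta)$. The first term of $E_\delta$ is therefore bounded in $L^1(Q)$. ∎

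### 5.2 Proof of Proposition 4.5

Let $\mathcal G$ be the set of $(t,x)\in Q\cap\{0<p\le K\}$ such that (6) holds, $q_t\in H^1$, $w_t,g_t\in L^1$, and $x$ is a Lebesgue point of $q_t$.

We shall choose, in this order, a large $\gamma\ge1$, a small $\theta\in(0,1)$, and a smooth compactly supported field $\eta(t,x)$ with $|\eta|\le1$. Constants $C$ depend only on $d$ and $K$, and subscripts show any further dependence. Set

$$P=I-\eta\otimes\eta,\qquad U=\mathcal M^I_\delta,\qquad V=\mathcal M^P_\delta,\qquad E=E_\delta,\qquad m=M|\nabla q|\in L^2.$$

*Step 1: the functional.* For $x,y\in B_R$ put

$$h=y-x,\qquad \ell=\sqrt{\delta^2/\theta^2+|h|^2},\qquad r=\theta\ell\ge\delta.$$

From now on $\eta$ and $P$ are evaluated at $(t,x)$. Define

$$\bar q=\int_0^1q_t^r(x+\tau h)\,d\tau,\qquad S=\bar q^{\,2}\,\eta\cdot h,\qquad N=\sqrt{\ell^2+\gamma^2S^2},\qquad \Phi_\delta=\log N.$$

Since $\ell\le N\le C\gamma\ell$, property (a) holds.

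For fixed $\delta$, $\bar q$ is the pairing of $q_t$ with a test function depending smoothly on $(x,y)$. By (5), $t\mapsto\bar q$ is the primitive of an integrable function with values in $C^1(\bar B_R^2)$. So the chain rule applies along absolutely continuous curves, and $\nabla_{x,y}\Phi_\delta$ is bounded. For (c) it suffices to prove

$$|\mathsf D\Phi_\delta|\le\frac{H_\delta}p(t,x)+\frac{H_\delta}p(t,y),\qquad \mathsf D:=\partial_t+v(t,x)\cdot\nabla_x+v(t,y)\cdot\nabla_y, \tag{13}$$

whenever $(t,x),(t,y)\in\mathcal G$. Fix such points and suppress $t$. Write $\hat U=U(x)+U(y)$, and similarly $\hat V$ and $\hat E$.

*Step 2: increments of $w$.* Let $\rho\ge\delta$ and $|z-x|\le\Lambda\rho$. Then $\omega_\rho(z-\cdot)$ is a test function at scale $(1+\Lambda)\rho$ around $x$, so

$$|Dw^\rho(z)|\le C_\Lambda U(x),\qquad |Dw^\rho(z)P|\le C_\Lambda V(x),\qquad |g^\rho(z)|\le C_\Lambda E(x). \tag{14}$$

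The derivative $\partial_\rho w^\rho(z)$ is a sum of pairings of $Dw$ with rescalings of the functions $u\mapsto u_k\omega(u)$. It is thus bounded by $CU(z)$. Integrating from $\delta$ to $\rho$ gives

$$|w(z)-w^\rho(z)|\le\delta E(z)+C\rho U(z),\qquad z=x,y. \tag{15}$$

Let $J=\int_0^1Dw^r(x+\tau h)\,d\tau$, so that $Jh=w^r(y)-w^r(x)$. By (15), and by (14) with $\Lambda=1/\theta$,

$$|w(y)-w(x)-Jh|\le\ell(C\theta\hat U+\hat E),\qquad |JP|\le C_\theta\hat V. \tag{16}$$

We also claim that

$$|w(y)-w(x)|\le C(\theta\ell+|\eta\cdot h|)\hat U+C_\theta\ell(\hat V+\hat E). \tag{17}$$

To see this, take $\rho=r+|\eta\cdot h|$ and $z=x+(\eta\cdot h)\eta$. Since $|z-x|\le\rho$, (14) with $\Lambda=1$ gives $|w^\rho(z)-w^\rho(x)|\le C\rho U(x)$. Next, $y-z=Ph$, and the segment $[z,y]$ lies within distance $|h|\le\rho/\theta$ of $x$. So (14) gives $|w^\rho(y)-w^\rho(z)|\le C_\theta\ell V(x)$. Adding (15) proves (17).

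*Step 3: increments of $q$.* Put

$$q_*=\max(q(x),q(y)),\qquad A=1+\sum_{z=x,y}\Big(|v(z)|+\frac{m(z)}{q(z)}\Big).$$

By (6), $0<q_*\le\sqrt K$ and

$$A^2\le C\sum_{z=x,y}\frac{1+|w|^2+m^2}{p}(z). \tag{18}$$

The number $\bar q$ is the average of $q$ against a probability density which is bounded by $C_\theta\ell^{-d}$ and supported in $B_{2\ell}(x)\cap B_{2\ell}(y)$. At a Lebesgue point $z$, the Poincaré inequality on dyadic balls gives $\int_{B_\rho(z)}|q-q(z)|\le C\rho^{d+1}m(z)$. Hence

$$|\bar q-q(z)|\le C_\theta\ell\,m(z)\le C_\theta\ell Aq_*,\qquad z=x,y. \tag{19}$$

Differentiating $\bar q=\int_0^1\!\int q(x+\tau h+ru)\,\omega(u)\,du\,d\tau$ gives $|\nabla_{x,y}\bar q|\le C_\theta m(x)\le C_\theta A$. By (5), $\partial_t\bar q=-\operatorname{tr}J+\int_0^1g^r(x+\tau h)\,d\tau$. With (14), we obtain

$$|\mathsf D\bar q+\operatorname{tr}J|\le C_\theta(\hat E+A^2). \tag{20}$$

Finally, $\mathsf Dh=v(y)-v(x)$. For every number $c$, (6) gives

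$$c\,\mathsf Dh-2(w(y)-w(x))=(c-q(y))v(y)-(c-q(x))v(x).$$

Thus, by (19),

$$|c\,\mathsf Dh-2(w(y)-w(x))|\le C_\theta\ell A^2q_*\qquad\text{for }c=\bar q\text{ and for }c=q_*. \tag{21}$$

*Step 4: cancellation of the divergence.* We have

$$\mathsf DS=\bar q^{\,2}(\mathsf D\eta)\cdot h+\bar q\,\big[\eta\cdot(\bar q\,\mathsf Dh)+2(\eta\cdot h)\,\mathsf D\bar q\big],\qquad |\mathsf D\eta|\le C_\eta A.$$

By (16), (20) and (21), the bracket differs from $2[\eta\cdot Jh-(\eta\cdot h)\operatorname{tr}J]$ by at most $\ell\,(C\theta\hat U+C_\theta\hat E+C_\theta A^2)$.

The expression $\eta\cdot Jh-(\eta\cdot h)\operatorname{tr}J$ is linear in $J$ and vanishes on every matrix of the form $a\otimes\eta$. Since $J-JP=(J\eta)\otimes\eta$, we may replace $J$ by $JP$ in it. The second bound in (16) now yields

$$\frac{|\mathsf DS|}{\ell}\le C\theta\hat U+C_\theta(\hat V+\hat E)+C_{\theta,\eta}A^2. \tag{22}$$

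*Step 5: the full separation.* We claim that

$$\frac{|\mathsf Dh|}N\le\frac{C(\theta+\gamma^{-1/2})\hat U+C_\theta(\hat V+\hat E)}{q_*^2}+C_\theta A^2. \tag{23}$$

If $\bar q<q_*/2$, then (19) gives $1/\ell\le C_\theta A$. Hence $|\mathsf Dh|/N\le A/\ell\le C_\theta A^2$.

If $\bar q\ge q_*/2$, then

$$N^2\ge(1+\gamma^2\bar q^{\,4})(\eta\cdot h)^2\ge2\gamma\bar q^{\,2}(\eta\cdot h)^2\ge\tfrac12\gamma q_*^2(\eta\cdot h)^2.$$

Take $c=q_*$ in (21), insert (17), and divide by $q_*N$. Using this lower bound, together with $N\ge\ell$ and $q_*\le\sqrt K$, we get (23).

*Step 6: choice of the parameters.* We have $|\mathsf D\Phi_\delta|\le|\mathsf Dh|/N+\gamma|\mathsf DS|/\ell$ and $p(x),p(y)\le q_*^2\le K$. So (18), (22) and (23) prove (13) with

$$H_\delta=C(\gamma^{-1/2}+\gamma\theta)\,U+C_\theta\gamma\,V+C_{\gamma,\theta,\eta}\,(E+1+|w|^2+m^2).$$

The function $1+|w|^2+m^2$ is integrable on $Q$ and independent of $\delta$. Also $|P\eta_0|\le2|\eta-\eta_0|$. Lemma 5.1 therefore gives

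$$\limsup_{\delta\to0}\frac{\|H_\delta\|_{L^1(Q)}}{|\log\delta|}\le C(\gamma^{-1/2}+\gamma\theta)\|\lambda\|+C_\theta\gamma\int|\eta-\eta_0|\,d\lambda.$$

Choose $\gamma$ and then $\theta$ so that the first term is at most $\varepsilon/2$. Since $\lambda$ is a finite Borel measure, $\eta_0$ can be approximated in $L^1(\lambda)$ by smooth compactly supported fields with $|\eta|\le1$. The constant $C_\theta$ does not depend on $\eta$, so we can make the second term at most $\varepsilon/2$. This proves (b). ∎

## 6 Arbitrary initial distributions

For drifts of linear growth, boundedness of the density can also be dropped.

**Theorem 6.1.** *Assume (E1), (D1) and $|f(t,x)|\le C(1+|x|)$. Let $(\mu_t)$ be the marginals of a solution of (1), where $\mu_0$ is any probability measure. Then $(\mu_t)$ is a density flow, and the following hold.*

*(a) Parts 1–4 of Theorem 4.3 hold for every $s\in(0,T]$, with $t>0$ in part 3. In particular, the reverse trajectories are absolutely continuous up to time zero, and $(Z_{T,0})_\#\mu_T=\mu_0$.*

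*(b) If $\mu_0$ is absolutely continuous, parts 1–4 hold for all times in $[0,T]$. In particular, $Z_{0,T}$ and $Z_{T,0}$ are almost everywhere inverse to each other.*

We use two classical facts about nonnegative solutions of (2) with locally bounded drift. First, a measure solution has a continuous density, locally in $L^2_tH^1_x$ [7]. Second, let $\mathcal C_r=(t-r^2,t]\times B_r(x)$. Suppose that $\mathcal C_{2r}$ is compactly contained in the domain and that $r|f|\le\Lambda$ on it. The local maximum estimate [5], in its standard $L^1$ form, and Caccioppoli's inequality give

$$\sup_{\mathcal C_r}p+r^{-d-1}\iint_{\mathcal C_r}|\nabla p|\le C_{d,\Lambda}\,r^{-d-2}\iint_{\mathcal C_{2r}}p. \tag{24}$$

Both facts apply up to $t=T$, since we may continue the diffusion with zero drift.

*Proof.* By Itô's formula and the first fact, $(\mu_t)$ is a density flow.

*Step 1: length of trajectories.* We show that

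$$\int_0^\tau\!\!\int\frac{|v|}{1+|x|}\,d\mu_t\,dt\le C\sqrt\tau,\qquad 0<\tau\le T. \tag{25}$$

For $n\ge0$ let $A_n=\{2^n\le1+|x|<2^{n+1}\}$ and $r=\frac14\min(\sqrt\tau,2^{-n})$. Cover $(\tau/2,\tau]\times A_n$ by cylinders $\mathcal C_r$ based at points of that set, whose doubles have bounded overlap. The doubles lie in $(\tau/4,\tau]\times(A_{n-1}\cup A_n\cup A_{n+1})$, where $A_{-1}=\emptyset$. On them $r|f|\le C$.

Since $2^{-n}/r\le C\tau^{-1/2}$, summing (24) over the cylinders and over $n$ gives

$$\int_{\tau/2}^\tau\!\int\frac{|\nabla p|}{1+|x|}\le C\tau^{-1/2}\int_{\tau/4}^\tau\!\int p\le C\sqrt\tau.$$

Sum over dyadic time intervals. The drift contributes at most $C\tau$, so (25) follows. In particular (8) holds.

*Step 2: proof of (a).* For $t_0>0$, $p$ is bounded along every continuous path on $[t_0,T]$. Apply Lemma 4.6 and let $t_0\downarrow0$. By continuity of the paths, (9) holds for every $s>0$. The proof of parts 1–4 now applies.

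*Step 3: a pointwise bound.* Fix $|x|\le R$ and $t\in(0,T]$, and put $\phi(y)=(1+|y-x|^2/t)^{-d}$. The growth bound on $f$ gives $|f\cdot\nabla\phi+\Delta\phi|\le C_R\phi/t$. By Itô's formula and Grönwall's lemma, $\int\phi\,d\mu_s\le C_R\int\phi\,d\mu_0$ for $s\le t$.

Now (24) with $r=\sqrt t/4$ gives $p_t(x)\le C_Rt^{-d/2}\int\phi\,d\mu_0$. Splitting this integral into dyadic annuli around a point $x_0$, we obtain

$$p_t(x)\le C_{R,\Lambda}\,M\mu_0(x_0)\qquad\text{if }|x|\le R\text{ and }|x-x_0|\le\Lambda\sqrt t. \tag{26}$$

*Step 4: proof of (b).* Let $\mu_0$ be absolutely continuous and let $Y$ be admissible. Almost every path has three properties:

* $M\mu_0(Y_0)<\infty$, by the weak $L^1$ maximal inequality.
* $\liminf_{t\downarrow0}|Y_t-Y_0|/\sqrt t<\infty$, by (25), Fatou's lemma and boundedness of the path.
* $\int_0^T|\dot Y_t|^2\mathbf 1_{\{p(t,Y_t)\le K\}}\,dt<\infty$ for every $K$. Indeed, $p|v|^2=4|w|^2$ is integrable on $Q\cap\{0<p\le K\}$ for every $R$.

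Fix such a path, and choose $\Lambda$ larger than the lower limit. By (26), $p$ is bounded by some $K$ on

$$\Pi=\{(t,x):0<t\le T,\ |x-Y_0|\le(\Lambda+1)\sqrt t\}.$$

Choose $t_0>0$ such that $\int_0^{t_0}|\dot Y_t|^2\mathbf 1_{\{p(t,Y_t)\le K\}}\,dt\le1$. There are arbitrarily small $s\in(0,t_0)$ with $|Y_s-Y_0|\le\Lambda\sqrt s$.

Suppose that, after such an $s$, the equality $|Y_t-Y_0|=(\Lambda+1)\sqrt t$ first occurs at a time $t\le t_0$. The path lies in $\Pi$ on $[s,t]$, so the Cauchy–Schwarz inequality gives

$$|Y_t-Y_0|\le\Lambda\sqrt s+\sqrt{t-s}<(\Lambda+1)\sqrt t,$$

a contradiction. The path therefore stays in $\Pi$ on $(0,t_0]$.

Thus $p$ is a.s. bounded along $Y$ on $(0,T]$. Lemma 4.6 on $[0,T]$ gives (9) for $s=0$ as well, and (b) follows. ∎

Part (b) fails for general $\mu_0$, since no map sends an atom to an absolutely continuous law.

## 7 A counterexample

Assumption (D1) cannot be dropped, even when the score is smooth. We embed Depauw's field [14] in a diffusion. The non-deterministic behaviour of its integral curves was studied by Pitcho [20].

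**Proposition 7.1.** *Let $d=2$, $T=1$ and $\sigma^2=2$. There are a drift $f$ and a bounded stationary density flow $p$ such that:*

* *$f$ has linear growth and satisfies (D0), (D2), (D2′) and (D3);*
* *$|Df_t|(B_R)\le C_R/t$, and $f\in L^1_tW^{s,1}_{\rm loc}$ for every $s\in(0,1)$;*
* *$p$ is smooth and positive, with a globally Lipschitz score;*
* *no flow of (3) from time zero transports $\mu_0$ to $\mu_t$ for all $t$.*

*Proof.* Depauw constructs a bounded, periodic, divergence-free field $b$ with $|Db_t|(B_R)\le C_R/t$. Its continuity equation has a bounded, weakly continuous solution $u$ with $u_0=0$ and $|u_1|=1$ a.e.

Put $c=\|b\|_\infty$. Cutting off the stream function of $b$ gives a bounded divergence-free field $\tilde b$, supported in some ball $B_\rho$ and equal to $b$ on $B_{2+2c}$. It satisfies $|D\tilde b_t|(\mathbb R^2)\le C/t$, and by interpolation $\|\tilde b_t\|_{W^{s,1}}\le C_st^{-s}$.

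Let $p$ be a smooth positive density, constant on $B_\rho$ and Gaussian outside a larger ball. Set $f=\tilde b+\nabla\log p$. Since $\operatorname{div}(p\tilde b)=0$, the density $p$ is a stationary solution of (2), and $v=\tilde b$. This gives the first three properties.

By [2], applied on each interval $[t_0,1]$ with $t_0>0$, the field $b$ has a measure-preserving backward flow from time $1$ which transports $u$. Its paths are Lipschitz and extend to time zero. The images of $(1\pm u_1)\,dx$ in path space have marginals $(1\pm u_t)\,dx$.

Restrict these two measures to paths starting in $B_{1+c}$, and normalise. Those paths stay where $\tilde b=b$, and they include all paths ending in $B_1$. We obtain two admissible laws with the same initial marginal and different final marginals.

Suppose that a flow $Z$ from time zero has marginals $\mu_t$, and let $\pi$ be its law on paths. Apply Theorem 4.3 on $[t_0,1]$ with $s=1$, and let $t_0\downarrow0$. It shows that all admissible processes are the same function of their final position. Since $\pi$ has final marginal $\mu_1$, every admissible law is dominated by a multiple of $\pi$. Every admissible process then satisfies $Y=Z_{0,\cdot}(Y_0)$, so its law is determined by its initial marginal. This contradicts the preceding paragraph. ∎

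## 8 Implications for generative modeling

1. **Exact sampling does not require early stopping.** Under Theorem 6.1, the reverse PF-ODE with the true score reaches the data law at time zero, even when that law is singular. This covers the variance-preserving and variance-exploding models, as well as discontinuous drifts such as $f=-\nabla\|x\|_1$.

2. **Invertibility does not require divergence bounds.** For absolutely continuous data, encoding by $Z_{0,T}$ and decoding by $Z_{T,0}$ are inverse operations almost surely. The bounds on $\operatorname{div}v$ in [10] remain useful for controlling the distortion of Lebesgue measure, which our results do not bound.

3. **The PF-ODE can inherit regularisation from the noise.** For $f=-\operatorname{sign}x$, trajectories of $\dot x=f(x)$ collide at the origin. The PF-ODE with this drift has an invertible flow for every initial density.

4. **Learned scores still need separate control.** Part 5 of Theorem 4.3 assumes that the approximate marginals are dominated by the true ones, and it gives no rate. It does not show that a small score-matching loss alone yields an accurate sampler.

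## Appendix A. Proof of Lemma 3.2

Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\Psi=\langle x\rangle^{-2}p(1+|\log p|)$. Where $p\ge e^{-|x|}$, boundedness of $p$ gives $|\log p|\le C+|x|$. Elsewhere, $p(1+|\log p|)\le Ce^{-|x|/2}$. Hence $\Psi\in L^\infty(0,T;L^1\cap L^\infty)$, and (D3) gives $\iint\Psi|f|/\langle x\rangle<\infty$.

Let $\phi=\langle x\rangle^{-2}\chi(x/n)$, where $\chi\in C_c^\infty(\mathbb R^d;[0,1])$ equals $1$ on $B_1$. Uniformly in $n$,

$$\phi+\langle x\rangle|\nabla\phi|+|\Delta\phi|\le C\langle x\rangle^{-2}.$$

By (7) with $K\ge\|p\|_\infty$, the integral $I_n=\iint\phi|\nabla p|^2/p$ is finite. By (7) and dominated convergence, (4) also holds for $\beta(s)=s\log s-s$. Testing it against $\phi$ gives

$$I_n\le C\operatorname*{ess\,sup}_t\|\Psi_t\|_{L^1}+C\iint\frac{\Psi|f|}{\langle x\rangle}+\iint\phi f\cdot\nabla p.$$

Under (D2), we integrate by parts against $\phi p_t$, which is bounded, compactly supported and in $H^1$:

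$$\iint\phi f\cdot\nabla p=-\iint\phi p\operatorname{div}f-\iint pf\cdot\nabla\phi\le\|[\operatorname{div}f]^-\|_{L^1_tL^\infty_x}+C\iint\frac{\Psi|f|}{\langle x\rangle}.$$

Under (D2′), Young's inequality gives

$$\iint\phi f\cdot\nabla p\le\tfrac12I_n+\tfrac12\iint\frac{p|f|^2}{\langle x\rangle^2},$$

and the last integral is finite because $p\in L^\infty(0,T;L^1\cap L^\infty)$.

In both cases $\sup_nI_n<\infty$. By Fatou's lemma and the Cauchy–Schwarz inequality,

$$\iint\frac{|\nabla p|}{\langle x\rangle}\le\Big(T\sup_nI_n\Big)^{1/2}<\infty.$$

Finally, $\iint p|f|/\langle x\rangle<\infty$ by (D3). Since $pv=pf-\nabla p$, this proves (8). ∎
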